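# Near-Optimal Coverage Error for Multiple Quantiles under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Liu constructed an online self-normalized confidence ellipsoid for $k$ quantiles under $\varepsilon$-local differential privacy (LDP), with coverage tending to the nominal level for fixed $k$ and $\varepsilon$. We modify their procedure and replace this limit by a finite-sample bound of optimal order. Let $N=n\varepsilon^2$, where $n$ is the number of users, and let the density be $\beta$-Hölder near the targets, $0<\beta\le1$. Our simultaneous intervals have coverage error at most $N^{-\beta}$ times a power of $\log(kN)$, which is nearly $1/N$ for Lipschitz densities. The number of quantiles may grow, their spacing is unrestricted, and $\varepsilon$ may vanish. Ellipsoids satisfy the same bound with polynomial dependence on $k$. Both regions use one report per user, need no density estimate, and are asymptotically as small as Gaussian regions built from the true covariance. Conversely, every LDP region with quadratic local power has worst-case coverage error of order at least $N^{-\beta}$, even under full interaction.

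## 1 Introduction

A table of percentiles is a common summary of incomes, delays or losses. Since its entries are read together, their uncertainty should be described by a joint confidence region. The usefulness of that region depends on how close its actual coverage is to the advertised level.

Under LDP, every record is randomized before it leaves its owner [7, 11]. This removes the classical route to exact inference. With raw data, a randomized choice of two order statistics covers a quantile with exactly the desired probability for every continuous distribution. An LDP server cannot compute order statistics, and it is natural to ask how accurate its regions can be.

Self-normalized LDP inference for one quantile was introduced in [18], and [2] obtains asymptotic confidence sequences from parallel recursions. Hu and Liu [10, Theorems 4 and 5] treat $k$ quantiles jointly, with $k$ and $\varepsilon$ fixed. They leave open growing $k$, vanishing $\varepsilon$ and finite-sample coverage. The last issue is visible in their experiments, where a nominal 95% region for nine quantiles covers 87.2% of the time with $3\times10^7$ users.

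The closest later work is by Liu and Hu [17]. Assuming a locally Hölder density, they combine density estimation, a one-step correction and a multiplier bootstrap to obtain simultaneous intervals on growing grids, with $\varepsilon$ allowed to vary. Their coverage theorem is again a limit statement, and it rests on a Gaussian approximation of order $n^{-1/6}$ up to logarithms.

Without privacy, coverage rates for parallel stochastic approximation are derived from Gaussian approximations in [21, 22], and [16] obtains the rate $n^{-1/2}$ for one quantile under dependence. Higher-order expansions are available for high-dimensional independent sums [12, 23]. The HulC [14] has error quadratic in the median bias, but its Bonferroni rectangles are conservative in general. For LDP quantile regions we know of no two-sided coverage bound of smaller order than $n^{-1/2}$, and of no lower bound.

Our contributions are the following.

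- We prove a finite-sample coverage bound of order $N^{-\beta}$, up to logarithms in $k$ and $N$, for an online procedure that does not use $\beta$ (Theorem 3 and Corollary 1). This is the square of our Gaussian approximation error.
- We show that the regions are asymptotically the Gaussian regions with known covariance, so self-normalization does not enlarge them to first order (Theorem 4).
- We prove that the exponent $\beta$ is optimal over all LDP protocols (Theorem 5). In particular, the exact order-statistic interval has no locally private counterpart.

Several ingredients are borrowed. The categorical reduction is from [10], tracking thresholds by rank is from [17], and parallel runs are used in [2, 22]. Calibration by a group of orthogonal sign changes goes back to [9, 19]; see also [3, 13]. That asymmetry affects two-sided coverage only to second order is familiar from Edgeworth theory and underlies [14]. Smooth maxima enter Gaussian comparison as in [4, 5], and worst-case coverage error is studied as a criterion in [8].

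Section 2 describes the procedure, Section 3 states the results, and Section 4 discusses their limits. All proofs are in Appendix A.

## 2 Methodology

**Definition 1** (Local differential privacy). *A randomizer $\mathcal R$ is $\varepsilon$-LDP if $\mathbb P\{\mathcal R(x)\in E\}\le e^\varepsilon\,\mathbb P\{\mathcal R(x')\in E\}$ for all inputs $x,x'$ and events $E$.*

**Problem setup.** The users hold i.i.d. values $X_1,\dots,X_n$ with distribution function $F$. Given levels $0<\tau_1<\dots<\tau_k<1$, the target is $Q=(Q_j)_{j\le k}$, where $Q_j=F^{-1}(\tau_j)$. We rescale the known bracket for the targets to $[0,1]$. Fix $A\ge2$, $\beta\in(0,1]$ and $\alpha\in(0,1/2]$. Throughout, $0<\varepsilon\le A$ and $N=n\varepsilon^2\ge3$.

**Assumption 1.** *Every $Q_j$ lies in $[0,1]$. On each interval $[Q_j-2/A,Q_j+2/A]$, the function $F$ has a derivative $f$ with $1/A\le f\le A$ and $|f(x)-f(y)|\le A|x-y|^\beta$.*

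Let $\mathcal F$ be the class of such $F$. The Hölder condition is the one used in [17]. It is stronger than the continuity assumed in [10], but Theorem 5 shows that continuity alone permits no uniform polynomial rate.

**Generic oracle.** An oracle for $d$ thresholds consists of an $\varepsilon$-LDP randomizer $\mathcal R$ on the labels $\{0,\dots,d\}$ and a decoder $\Phi$ with values in $\mathbb R^d$. Write $\mathbb E_c$ for expectation when $Y\sim\mathcal R(c)$, and put $\Gamma_{il}(c)=\mathbb E_c[\Phi_i(Y)\Phi_l(Y)]$.

**Assumption 2.** *There is a known $K\ge1$ such that, for each $d\le2k$ and all $i,l,c$, the oracle satisfies*
$$
\mathbb E_c\Phi_i(Y)=\mathbf 1\{c<i\},\qquad \varepsilon\|\Phi\|_\infty\le K,\qquad \varepsilon^2\sum_{c'=1}^d|\Gamma_{il}(c')-\Gamma_{il}(c'-1)|\le K^2. \tag{1}
$$

By Proposition 1, every oracle allowed in [10] qualifies.

**Tuning and working levels.** Choose $\lambda\ge K\log(kN)$ and a power of two $B$ with $1/\alpha\le B\le2\lambda^2$. Set
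$$
m=\lfloor n/(2B)\rfloor,\quad \gamma=\lambda^4/m,\quad t_0=\lceil m/\lambda^2\rceil,\quad h=\lambda^{-2},\quad \rho=\lambda^7/\sqrt N. \tag{2}
$$

The recursion tracks working levels $u_1<\dots<u_d$. If all gaps between the $\tau_j$ are at least $\rho$, take $u=\tau$ and $J=I_k$. Otherwise, take the distinct numbers among $\rho\lfloor\tau_j/\rho\rfloor$ and $\rho\lceil\tau_j/\rho\rceil$, $j\le k$. Row $j$ of $J\in\mathbb R^{k\times d}$ then holds the weights that interpolate $\tau_j$ linearly from these neighbours. In both cases $d\le 2k$ and $Ju=\tau$.

If $m\le2t_0$ or some $u_i\notin(0,1)$, the procedure returns $\mathbb R^k$.

**LDP estimation.** One run uses $m$ users and starts at $q_0=(1/2,\dots,1/2)\in\mathbb R^d$. Its $t$th user computes $C_t=\sum_i\mathbf 1\{X_t>q_{t-1,i}\}$ and reports $Y_t\sim\mathcal R(C_t)$. Let $\widehat G_{t,i}$ be the coordinate of $\Phi(Y_t)$ indexed by the rank of $q_{t-1,i}$, with ties broken by index. The server updates
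$$
q_t=q_{t-1}+\gamma(u-\widehat G_t). \tag{3}
$$
The run outputs $J\bar q$, where $\bar q=(m-2t_0)^{-1}\sum_{t=2t_0+1}^mq_t$ is a Polyak–Ruppert average [20].

**Self-normalized inference.** We make $2B$ runs on disjoint sets of users. Index them by $(b,\pm)$, where $b\in\mathbb B=\{0,1\}^{\log_2B}$. Let $\widehat Q$ be the mean of their outputs, and let $x_b^\pm$ be $\varepsilon\sqrt m$ times the output of run $(b,\pm)$. Define
$$
V_b=\frac{x_b^+-x_b^-}{\sqrt2},\qquad W=hI_k+\frac1B\sum_bV_bV_b^\top,\qquad H_a=\frac1{\sqrt{2B}}\sum_b(-1)^{a\cdot b}(x_b^++x_b^-) \tag{4}
$$
for $a\in\mathbb B\setminus\{0\}$. For a candidate $\theta$, put $H_0=\varepsilon\sqrt{2Bm}\,(\widehat Q-\theta)$.

The server draws independent standard Gumbel variables $G_{a,j}^\pm$ and $G_a$, and uses one of two scores:
$$
S_a=\max_{j,\pm}\Big\{\pm\frac{H_{a,j}}{\sqrt{W_{jj}}}+hG^\pm_{a,j}\Big\}\ \ \text{(rectangle)},\qquad S_a=H_a^\top W^{-1}H_a+hG_a\ \ \text{(ellipsoid)}.
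$$
Only $S_0=S_0(\theta)$ depends on $\theta$. Let $R$ be an independent random rounding of $(1-\alpha)B$ to a neighbouring integer, with $\mathbb ER=(1-\alpha)B$. Let $\hat s$ be the $R$th smallest of $\{S_a:a\ne0\}$. The confidence region is
$$
\mathcal C_n=\{\theta\in\mathbb R^k:S_0(\theta)\le\hat s\}.
$$
For the first score, it equals $\prod_j[\widehat Q_j-r_j^+,\widehat Q_j+r_j^-]$, where
$$
r_j^\pm=\frac{\sqrt{W_{jj}}\,(\hat s-hG_{0,j}^\pm)}{\varepsilon\sqrt{2Bm}}.
$$

> **Algorithm 1** Online joint inference from paired runs
>
> 1. Compute (2), the working levels and $J$.
> 2. Assign arriving users cyclically to the $2B$ runs, until each run has $m$ users.
> 3. For each user, collect one report, apply (3), and update the average of that run.
> 4. Form (4), the scores and $\hat s$. Return $\widehat Q$ and $\mathcal C_n$.

The server stores $O(Bk)$ numbers while collecting reports.

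## 3 Theoretical results

Below, $C$ depends only on $A$, and $\kappa$ is an absolute constant. Both may change between occurrences. Assumptions 1 and 2 are in force in Theorems 1–4. The first two theorems describe one run in the regime
$$
N\ge N_0,\qquad\lambda^{20}\le N^\beta, \tag{5}
$$
where $N_0$ is sufficiently large in terms of $A$. Put $q_i^*=F^{-1}(u_i)$.

**Theorem 1** (Privacy and localization). *Algorithm 1 is $\varepsilon$-LDP for every user. Under (5), with probability at least $1-4N^{-2}$, all of $q_{t_0},\dots,q_m$ have strictly increasing coordinates and satisfy*
$$\|q_t-q^*\|_\infty\le\delta:=C\lambda^{13/2}/\sqrt N.$$

On this event the output is noncrossing without any projection.

For a smooth real function $g$, define
$$
|g|_r=\max_{1\le s\le r}\ \sup_x\sum_{j_1,\dots,j_s}|\partial_{j_1}\cdots\partial_{j_s}g(x)|,\qquad\|g\|_r=\max\{\sup|g|,\,|g|_r\}.
$$

**Theorem 2** (Gaussian comparison). *Let $\xi=\varepsilon\sqrt m\,(J\bar q-Q)$. Under (5), $\mathbb P(\|\xi\|_\infty>\lambda^7)\le4N^{-2}$. Moreover, there is a centered Gaussian vector $\zeta$ such that, for every smooth $g$,*
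$$
|\mathbb Eg(\xi)-\mathbb Eg(\zeta)|\le\eta\|g\|_3,\qquad\eta=C\lambda^{14}N^{-\beta/2}.
$$

The main result is that $\eta$ enters the coverage error only through its square.

**Theorem 3** (Finite-sample coverage). *For the rectangle,*
$$
\sup_{F\in\mathcal F}\big|\mathbb P_F(Q\in\mathcal C_n)-(1-\alpha)\big|\le\frac{C\lambda^\kappa}{(n\varepsilon^2)^\beta}. \tag{6}
$$
*The same bound holds for the ellipsoid if $\lambda\ge k$.*

Accurate coverage matters only if the region is small. Let $\Sigma$ be the covariance of $\Phi(Y)$ when the label $C^*$ satisfies $\mathbb P(C^*<i)=u_i$ for all $i$. Put
$$
D=\operatorname{diag}\{f(Q_j)\},\qquad\Omega=D^{-1}J\Sigma J^\top D^{-1}.
$$
When $J=I_k$, this is the limiting covariance in [10]. Let $z$ be the $(1-\alpha)$ quantile of $\max_j|Z_j|/\sqrt{\Omega_{jj}}$ for $Z\sim\mathcal N(0,\Omega)$.

**Theorem 4** (Size of the regions). *Fix $A$ and $\alpha$. Consider any sequence of problems, with $F$ allowed to vary, along which $B\ge\lambda^2$ and $\lambda^\kappa N^{-\beta}\to0$.*

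*(i) The rectangle satisfies $\max_{j,\pm}\big|\sqrt n\,r_j^\pm/(z\sqrt{\Omega_{jj}})-1\big|\xrightarrow{p}0$.*

*(ii) If the levels are fixed and $K$ is bounded, then the eigenvalues of $\varepsilon^2\Omega$ stay bounded away from zero and infinity. For the ellipsoid,*
$$
\sqrt n\,\Omega^{-1/2}(\widehat Q-Q)\xrightarrow{d}\mathcal N(0,I_k),\qquad W-\varepsilon^2\Omega\xrightarrow{p}0,\qquad\hat s\xrightarrow{p}\chi^2_{k,1-\alpha}.
$$

Thus our ellipsoid is asymptotically the Wald ellipsoid with known $\Omega$, whereas the normalizer of [10] remains random in the limit. For fixed levels, bounded $K$ and $\lambda=K\log(kN)$, the only growth requirement is $n\varepsilon^2\to\infty$.

We turn to the lower bound. It applies to every protocol whose transcript $\pi$, including the server's randomness, has a conditional density of the form
$$
\prod_{i=1}^np_i(\pi\mid x_i),\qquad e^{-\varepsilon}\le p_i\le e^\varepsilon, \tag{7}
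$$
with respect to some probability measure. Sequentially interactive $\varepsilon$-LDP protocols have this form. So do fully interactive protocols whose transcript is $\varepsilon$-private for each user. In both cases, take as reference the law of the transcript when all inputs are zero, and collect the factors contributed by each user.

Some power condition is needed, because a region equal to $\mathbb R^k$ with probability $1-\alpha$, and empty otherwise, has exact coverage.

**Definition 2.** *Regions $\mathcal C_n$ have quadratic local power if there are $c_0,t_*>0$ such that, whenever $|t|\le t_*$,*
$$
\limsup_{n\to\infty}\ \sup_{F\in\mathcal F}\ \mathbb P_F\big\{Q+(t/\sqrt N,0,\dots,0)\in\mathcal C_n\big\}\le1-\alpha-c_0t^2. \tag{8}
$$

Wald ellipsoids based on uniformly asymptotically normal, $\sqrt N$-consistent estimators have this property. Efficiency is not required.

**Theorem 5** (Lower bound). *Fix the levels, $\alpha$, $\beta$ and $A\ge3/\min(\tau_1,1-\tau_k)$. Let $\varepsilon=\varepsilon_n\le A$ with $N\to\infty$. If regions $\mathcal C_n$ are computed from transcripts satisfying (7) and have quadratic local power, then*
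$$
\liminf_{n\to\infty}\ (n\varepsilon^2)^\beta\sup_{F\in\mathcal F}\big|\mathbb P_F(Q\in\mathcal C_n)-(1-\alpha)\big|>0.
$$

It remains to evaluate $K$ for concrete mechanisms.

**Example 1: one-hot oracles.** Let $\phi$ be an unbiased decoder of the one-hot label with $\|\phi\|_\infty\le b$, as in [10, Assumption 2]. Take $\Phi_i=\sum_{c<i}\phi_c$.

**Example 2: a one-bit hierarchical oracle.** This combines dyadic range queries [6] with public random signs [1]. Let $r=\lceil\log_2(d+1)\rceil$. The binary expansion of $i$ splits $\{0,\dots,i-1\}$ into dyadic blocks of distinct lengths.

For each user, publicly draw $l$ uniformly from $\{0,\dots,r-1\}$, together with independent uniform signs $\sigma_I$ for the dyadic blocks $I$ of length $2^l$. These draws count as part of the report. The user takes the sign of the block containing the label, flips it with probability $1/(1+e^\varepsilon)$, and sends the result $Z$. Set $\Phi_i=r\coth(\varepsilon/2)Z\sigma_I$ if the splitting for $i$ contains a block $I$ of length $2^l$, and $\Phi_i=0$ otherwise.

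**Proposition 1.** *Example 1 satisfies (1) with $K=\max\{1,2d^{3/2}\varepsilon b\}$. Example 2 satisfies Assumption 2 with $K=(2+\varepsilon)\lceil\log_2(2k+1)\rceil$.*

The four mechanisms in [10, Proposition 1], with the optimized hash range for OLH, have $\varepsilon b\le Cd$. For them $K$ is polynomial in $k$.

**Corollary 1** (Optimal coverage error). *Use Example 2 with $\lambda=K\log(kN)$ and $B\ge\lambda^2$.*

*(i) For arbitrary levels, the rectangle has coverage error at most $CN^{-\beta}\log^\kappa(kN)$. When this bound tends to zero, the half-widths are uniformly $O_p\{\log^{3/2}(2k)/\sqrt N\}$.*

*(ii) For fixed levels and $N\to\infty$, the ellipsoid has quadratic local power and coverage error $O(N^{-\beta}\log^\kappa N)$. It therefore attains the bound of Theorem 5 up to logarithms.*

Part (i) also gives a band for the whole quantile function on $[\tau_1,\tau_k]$. Extend each lower endpoint to the right and each upper endpoint to the left as step functions. By monotonicity, the band covers $F^{-1}$ exactly when the rectangle covers $Q$.

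## 4 Concluding remarks

For $0<\beta\le1$, the best coverage error of an LDP quantile region with quadratic local power is $(n\varepsilon^2)^{-\beta}$ up to logarithms. One online procedure attains it without knowing $\beta$, and additional quantiles cost only logarithmic factors.

The upper bounds concern Algorithm 1, not the single-trajectory statistic of [10]. The algorithm needs $n$ in advance and uses a vanishing amount of server-side randomization. The exponent $\kappa$ is large, and the tuning (2) was chosen to keep the proofs short. We report no simulations and make no numerical claim at practical sample sizes. For the same reason, our range of $k$ includes all grids polynomial in $N$ but not the full range $\log k=o(n^{1/9})$ in which [17] obtains limiting coverage for $\beta=1$. The sharp logarithmic factor and the case $\beta>1$ remain open.

## A Proofs

If (5) fails, then (6) is trivial once $C\ge N_0$ and $\kappa\ge20$. In Theorem 4, condition (5) holds eventually. We therefore assume (5) in the lemmas and in the proofs of Theorems 1–4.

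Then $\lambda\ge\log N_0$ is as large as we wish in terms of $A$. Writing $m'=m-2t_0$, we have
$$
K\le\lambda,\quad\rho\le\rho^\beta\le\lambda^{-3},\quad m\ge\frac n{8\lambda^2}\ge\frac N{C\lambda^2},\quad\gamma\le\frac{C\lambda^6}N\le\frac1A,\quad\gamma t_0\ge\lambda^2,\quad t_0\le\frac{2m}{\lambda^2},\quad m'\ge\frac m2.
$$
Also $K/\varepsilon\ge1$, because $\mathbb E_0\Phi_1=1$.

### A.1 Auxiliary lemmas

**Lemma 1.** *If $J_{ji}>0$, then $F(q_i^*)=u_i$ and $|q_i^*-Q_j|\le A\rho\le1/A$. Moreover, $q^*_{i+1}-q_i^*\ge\rho/A$ and $\|Jq^*-Q\|_\infty\le C\rho^{1+\beta}$.*

*Proof.* The first claims follow from $|u_i-\tau_j|\le\rho$ and $f\ge1/A$. Every $i$ has such a $j$, so the density bounds hold within distance $1/A$ of every $q_i^*$. The separation follows from $u_{i+1}-u_i\ge\rho$ and $f\le A$.

The Hölder condition gives $q_i^*-Q_j=(u_i-\tau_j)/f(Q_j)+O(\rho^{1+\beta})$. Averaging with weights $J_{ji}$ cancels the linear term, since $Ju=\tau$. □

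**Lemma 2.** *We have $\varepsilon^2\Omega_{jj}\ge1/C$ for every $j$. If $J=I_k$, the smallest eigenvalue of $\varepsilon^2\Omega$ is at least $1/(Ck)$.*

*Proof.* The law of $\mathcal R(c)$ has a density in $[e^{-\varepsilon},e^\varepsilon]$ with respect to the law of $\mathcal R(C^*)$. Centering $w^\top\Phi$ under the latter and applying Cauchy–Schwarz gives
$$
|\mathbb E_cw^\top\Phi-\mathbb E_{c'}w^\top\Phi|\le2\sinh(\varepsilon)\,(w^\top\Sigma w)^{1/2}.
$$
If $w$ is a row of $J$ and $(c,c')=(0,d)$, the left side is $1$. If $w$ is a unit vector, some pair of adjacent labels makes it $\|w\|_\infty\ge d^{-1/2}$. Now use $\sinh\varepsilon\le C\varepsilon$ and $f\le A$. □

For an array $x=(x_b^\pm)\in(\mathbb R^k)^{2B}$, define $W$ and all $H_a$, now including $a=0$, by (4). Let $S(x)=(S_a(x))_{a\in\mathbb B}$ be the resulting scores. Let $\Psi_0(x)$ be the probability, over the Gumbel variables and $R$, that $S_0(x)$ has rank at most $R$ among them.

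Subtracting a common vector from all $x_b^\pm$ changes neither $W$ nor $H_a$ for $a\neq0$. Hence
$$
\mathbb P(Q\in\mathcal C_n)=\mathbb E\Psi_0(\boldsymbol\xi), \tag{9}
$$
where $\boldsymbol\xi$ is an array of $2B$ independent copies of $\xi$.

**Lemma 3** (Exactness under symmetry). *The function $\Psi_0$ is even. If the vectors $x_b^\pm$ are independent and each is symmetric about zero, then $\mathbb E\Psi_0(x)=1-\alpha$.*

*Proof.* Replacing $x$ by $-x$ preserves $W$ and negates each $H_a$. This does not change the law of the scores, so $\Psi_0$ is even.

Fix $a'\in\mathbb B$, and multiply $x_b^+$ and $x_b^-$ by $(-1)^{a'\cdot b}$. This preserves the law of $x$, leaves $W$ unchanged, and sends $H_a$ to $H_{a+a'}$, with addition modulo two. The Gumbel arrays are i.i.d. over $a$, so the ranks of $S_{a'}$ and $S_0$ have the same law. Ties have probability zero, and this common law is therefore uniform on $\{1,\dots,B\}$. Thus $\mathbb E\Psi_0(x)=\mathbb ER/B=1-\alpha$. □

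Call a smooth map *tame* if each of its components $g$ satisfies $|g|_6\le C\lambda^\kappa$. The chain rule gives
$$|g\circ\tilde g|_6\le C|g|_6\max\{1,\max_l|\tilde g_l|_6\}^6,$$
where the derivatives of $g$ need only be bounded on the range of $\tilde g$. A composition of boundedly many tame maps is therefore tame.

Fix a smooth odd function $\chi_1$ with bounded derivatives, such that $|\chi_1|\le2$ and $\chi_1(t)=t$ on $[-1,1]$. Let $\chi$ apply $t\mapsto\lambda^7\chi_1(t/\lambda^7)$ to every coordinate.

**Lemma 4** (Smoothness). *The maps $x\mapsto H_a(\chi(x))$ and $x\mapsto W(\chi(x))$ are tame. So is $x\mapsto\mathbb E\,\omega\{S(\chi(x))\}$, uniformly over measurable $\omega:\mathbb R^B\to[0,1]$. For the ellipsoid we assume $k\le\lambda$.*

*Proof.* The map $\chi$ is tame. Each $H_{a,j}$ is linear, with absolute coefficients summing to $\sqrt{2B}$. Each $W_{jl}$ is quadratic, with absolute coefficients summing to at most $3$. On the range of $\chi$, both are therefore tame and bounded by $C\lambda^\kappa$. Also $W\succeq hI_k$.

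Write $\operatorname{LSE}(y)=\log\sum_le^{y_l}$. Multiplying Gumbel distribution functions gives the classical identity
$$\max_l(y_l+G_l)\overset d=\operatorname{LSE}(y)+G.$$
Hence, given $x$, the vector $(S_a/h)_a$ has the law of $(s_a+G_a)_a$ with independent $G_a$. Here, for the two scores respectively,
$$
s_a=\operatorname{LSE}\Big(\Big(\pm\frac{H_{a,j}}{h\sqrt{W_{jj}}}\Big)_{j,\pm}\Big)\qquad\text{and}\qquad s_a=\frac{H_a^\top W^{-1}H_a}h.
$$

In the first case, the arguments of LSE are tame because $W_{jj}\ge h$. The derivatives of LSE are the joint cumulants of a random one-hot vector. Each moment tensor of such a vector has nonnegative entries summing to one. The moment–cumulant formula thus bounds $|\operatorname{LSE}|_6$ by an absolute constant in every dimension.

In the second case, $s_a$ depends on at most $2\lambda^2$ entries of $(H_a,W)$. Its derivatives of order at most six are polynomials of bounded degree in $H_a$ and $W^{-1}$, and the entries of $W^{-1}$ are at most $1/h$ in absolute value. So $s_a$ is tame in both cases.

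Finally, with $p$ the Gumbel density,
$$\mathbb E\,\omega(S)=\psi(s):=\int\omega(hy)\prod_ap(y_a-s_a)\,dy.$$
All derivatives of $p$ are integrable, so every partial derivative of $\psi$ of order at most six is bounded by an absolute constant. Hence $|\psi|_6\le CB^6$, and the composition is tame. □

### A.2 Proof of Proposition 1

In Example 1, $\Phi$ is unbiased and $\|\Phi\|_\infty\le db$. The sum in (1) is therefore at most $2d^3b^2$.

In Example 2, privacy is that of binary randomized response. Given $l$ and a block $I$ of length $2^l$, independence of the signs gives $\mathbb E_c[Z\sigma_I\mid l]=\tanh(\varepsilon/2)\mathbf 1\{c\in I\}$. Averaging over $l$ yields $\mathbb E_c\Phi_i=\mathbf 1\{c<i\}$. Next, $\varepsilon\coth(\varepsilon/2)\le2+\varepsilon$. Since $Z^2=1$, a product of two coordinates of $\Phi$ depends only on the public randomness. The sum in (1) is therefore zero. □

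### A.3 Proof of Theorem 1

Each user applies $\mathcal R$ once, to a function of that user's value and public information. This proves privacy.

If $q_{t-1,i}$ has rank $r$, then $C_t<r$ holds exactly when $X_t\le q_{t-1,i}$. Consequently,
$$M_{t,i}=F(q_{t-1,i})-\widehat G_{t,i}$$
is a martingale difference bounded by $2K/\varepsilon$. By the maximal Azuma–Hoeffding inequality, the event
$$
\mathcal E=\Big\{\max_{i,\ t\le m}\Big|\sum_{s\le t}M_{s,i}\Big|\le\frac{4K}\varepsilon\sqrt{m\lambda}\Big\}
$$
has probability at least $1-2de^{-2\lambda}\ge1-4N^{-2}$. Put $\delta_0=4\gamma K\sqrt{m\lambda}/\varepsilon$, so that $\delta_0\le C\lambda^{13/2}/\sqrt N$.

Work on $\mathcal E$ and fix $i$. Let $\Delta_t=q_{t,i}-q_i^*$ and $g(y)=F(q_i^*+y)-u_i$. Then $|\Delta_0|\le1$ and
$$
\Delta_t=\Delta_{t-1}-\gamma g(\Delta_{t-1})+\gamma M_{t,i}. \tag{10}
$$
The function $g$ is nondecreasing and at least $-1$. By Lemma 1, $g(y)\ge y/A^2$ on $[0,1]$.

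Define $y_t=\Delta_t-\gamma\sum_{s\le t}M_{s,i}-\delta_0$. Then $y_t\le\Delta_t\le y_t+2\delta_0$, and monotonicity gives $y_t\le y_{t-1}-\gamma g(y_{t-1})$. If $y_{t-1}\le0$, it follows that $y_t\le\gamma$. If $0<y_{t-1}\le1$, it follows that $y_t\le(1-\gamma/A^2)y_{t-1}$. By induction,
$$y_t\le\max\{\gamma,e^{-\gamma t/A^2}\}.$$

For $t\ge t_0$ the exponential is at most $e^{-\lambda^2/A^2}\le1/N$, so $\Delta_t\le\delta$. The same argument bounds $-\Delta_t$. Since $\delta/\rho=C/\sqrt\lambda$, we have $2\delta<\rho/A$. The coordinates are then strictly increasing by Lemma 1. □

### A.4 Proof of Theorem 2

On $\mathcal E$, Theorem 1 and Lemma 1 give $\|\xi\|_\infty\le\sqrt N(\delta+C\rho^{1+\beta})\le\lambda^7$. This proves the first claim.

**Linearization.** Put $f_i=f(q_i^*)$. On $\mathcal E$, for $t\ge t_0$, we have $|g(\Delta_t)-f_i\Delta_t|\le A\delta^{1+\beta}$. Define $w_{s,i}=0$ for $s\le t_0$, and otherwise
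$$
w_{s,i}=\frac\gamma{m'}\sum_{t=\max(s,\,2t_0+1)}^m(1-\gamma f_i)^{t-s}.
$$
Summing geometric series gives $0\le w_{s,i}\le2A/m$ and $\sum_sw_{s,i}\le A$. Iterating (10) from time $t_0$ and averaging yields, on $\mathcal E$,
$$
\Big|\bar q_i-q_i^*-\sum_sw_{s,i}M_{s,i}\Big|\le A^2\delta^{1+\beta}+\delta e^{-\gamma t_0/A}.
$$
Let $L_s=\varepsilon\sqrt m\,J\operatorname{diag}(w_s)M_s$ and $L=\sum_sL_s$. By Lemma 1, on $\mathcal E$,
$$\|\xi-L\|_\infty\le C\sqrt N\rho^{1+\beta}+\lambda^7/N\le C\lambda^{14}N^{-\beta/2}.$$
For a test function $g$, it follows that $|\mathbb Eg(\xi)-\mathbb Eg(L)|\le C\lambda^{14}N^{-\beta/2}\|g\|_3$.

**Conditional covariances.** Let $\Sigma_s$ be the covariance of $M_s$ given the past. When $q=q_{s-1}$ is increasing, summation by parts gives
$$
(\Sigma_s)_{il}=\Gamma_{il}(d)-\sum_{c=1}^dF(q_c)\{\Gamma_{il}(c)-\Gamma_{il}(c-1)\}-F(q_i)F(q_l).
$$
The same formula with $u_c$ in place of $F(q_c)$ gives $\Sigma$. By (1), on $\mathcal E$ and for $s>t_0$, all entries of $\Sigma_s-\Sigma$ are at most $C\delta K^2/\varepsilon^2$ in absolute value. Off $\mathcal E$ they are at most $CK^2/\varepsilon^2$.

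Let $M_s^*$ be i.i.d. $\mathcal N(0,\Sigma)$ vectors, independent of the run. Put
$$\zeta_s=\varepsilon\sqrt m\,J\operatorname{diag}(w_s)M_s^*,\qquad\zeta=\sum_s\zeta_s.$$
The rows of $J$ are probability vectors, so
$$
\mathbb E\max_{j,l}\big|\operatorname{Cov}(L_s\mid\text{past})_{jl}-\operatorname{Cov}(\zeta_s)_{jl}\big|\le CK^2(\delta+N^{-2})/m.
$$
Also $\|L_s\|_\infty\le CK/\sqrt m$ and $\mathbb E\|\zeta_s\|_\infty^3\le C(K^2\lambda/m)^{3/2}$.

**Lindeberg replacement.** Let $T_s=\sum_{t<s}L_t+\sum_{t>s}\zeta_t$. Then
$$\mathbb Eg(L)-\mathbb Eg(\zeta)=\sum_s\mathbb E\{g(T_s+L_s)-g(T_s+\zeta_s)\}.$$
Expand around $T_s$, conditionally on the past and on $(\zeta_t)_{t>s}$. The linear terms vanish. The quadratic terms and the third-order remainders sum to at most
$$
C|g|_3\big\{K^2(\delta+N^{-2})+K^3\lambda^{3/2}/\sqrt m\big\}\le C|g|_3\,\lambda^9/\sqrt N.
$$
Combining this with the linearization bound proves the theorem. □

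### A.5 Proof of Theorem 3

Let $\Psi=\Psi_0\circ\chi$. This function is even, and $\|\Psi\|_6\le C\lambda^\kappa$ by Lemma 4. Let $\mu$ be the law of $\xi$, and put $p=2B$. By (9) and Theorem 2,
$$
\Big|\mathbb P(Q\in\mathcal C_n)-\int\Psi\,d\mu^{\otimes p}\Big|\le4pN^{-2}.
$$

Let $\mu^-$ be the law of $-\xi$. Split $\mu=\mu_0+\nu$, where $\mu_0=(\mu+\mu^-)/2$ and $\nu=(\mu-\mu^-)/2$. Since $\chi$ is odd, Lemma 3 gives $\int\Psi\,d\mu_0^{\otimes p}=1-\alpha$. Since $\zeta$ is symmetric, Theorem 2 gives
$$
\Big|\int g\,d\nu\Big|\le\eta\|g\|_3. \tag{11}
$$
Telescoping twice,
$$
\mu^{\otimes p}-\mu_0^{\otimes p}=\sum_i\mu_0^{\otimes(i-1)}\otimes\nu\otimes\mu_0^{\otimes(p-i)}+\sum_{l<i}\mu^{\otimes(l-1)}\otimes\nu\otimes\mu_0^{\otimes(i-l-1)}\otimes\nu\otimes\mu_0^{\otimes(p-i)}.
$$
Each measure in the first sum changes sign under $x\mapsto-x$. It therefore integrates the even function $\Psi$ to zero.

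In a term of the second sum, freeze all arguments except the two, $x$ and $y$, that are integrated against $\nu$. Put $g(x)=\int\Psi(x,y)\,\nu(dy)$. Fix $x$ and an order $s\in\{0,1,2,3\}$. For index tuples $I$ of length $s$, let $e_I$ be the sign of $\partial_Ig(x)$. By (11),
$$
\sum_I|\partial_Ig(x)|=\int\sum_Ie_I\,\partial_I\Psi(x,y)\,\nu(dy)\le\eta\Big\|\sum_Ie_I\,\partial_I\Psi(x,\cdot)\Big\|_3\le\eta\|\Psi\|_6.
$$
Thus $\|g\|_3\le\eta\|\Psi\|_6$. A second application of (11) gives $|\int g\,d\nu|\le\eta^2\|\Psi\|_6$.

The frozen arguments are integrated against probability measures. The coverage error is therefore at most
$$
p^2\eta^2\|\Psi\|_6+4pN^{-2}\le C\lambda^\kappa N^{-\beta}.\qquad\square
$$

### A.6 Proof of Theorem 4

Put $v_j^2=\varepsilon^2\Omega_{jj}$, which is at least $1/C$ by Lemma 2. We have $2Bm/n\to1$. Moreover, $h$ times the largest absolute Gumbel variable is $O_p\{h\log(kB)\}=o_p(1)$. For (i) it therefore suffices to show
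$$
\max_j|W_{jj}/v_j^2-1|\xrightarrow{p}0,\qquad\hat s/z\xrightarrow{p}1. \tag{12}
$$
In (ii), $J=I_k$ and $k\le\lambda$ eventually. The eigenvalue bounds follow from Lemma 2 and $\varepsilon^2\Sigma_{ii}\le K^2$.

**Reduction to Gaussian runs.** Replace the $2B$ copies of $\xi$ by copies of $\zeta$, one at a time. By Theorem 2, the expectation of a bounded tame function changes by at most $CB\eta\lambda^\kappa$. This tends to zero if the exponent in the hypothesis is large enough. With probability tending to one, $\chi$ changes neither array; for $\zeta$, use $\operatorname{Var}\zeta_j\le C\lambda^2$.

By Lemma 4, this comparison applies to the probability of any event determined by the scores and $R$. It also applies to smooth cutoffs of
$$h\operatorname{LSE}\big((\pm(W_{jj}/v_j^2-1)/h)_{j,\pm}\big),$$
which differs from the maximum in (12) by at most $h\log(2k)\to0$. In (ii), it applies to smooth compactly supported functions of $(\varepsilon^2\Omega)^{-1/2}H_0$ and of $W-\varepsilon^2\Omega$. We may thus assume that the centered runs are copies of $\zeta$.

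**The normalizer.** Let $\zeta^\circ=\varepsilon m^{-1/2}D^{-1}J\sum_{s\le m}M_s^*$, which is $\mathcal N(0,\varepsilon^2\Omega)$. For $s>2t_0$ we have $m'f_iw_{s,i}=1-(1-\gamma f_i)^{m-s+1}$. Hence, whenever $J_{ji}>0$,
$$
\frac1m\sum_{s\le m}\Big(mw_{s,i}-\frac1{f(Q_j)}\Big)^2\le C\Big(\frac{t_0}m+\frac1{\gamma m}+\rho^{2\beta}\Big)\le\frac C{\lambda^2}.
$$
So $\zeta_j-\zeta_j^\circ$ has standard deviation at most $CK/\lambda\le C/\log(kN)$.

Form $H_a^\circ$ and $V_b^\circ$ from the copies of $\zeta^\circ$. The map from the runs to $(H_a,V_b)$ is orthogonal. The pairs $(H_a,H_a^\circ)$ and $(V_b,V_b^\circ)$ are therefore independent copies of $(\zeta,\zeta^\circ)$. Since $B\le N$, the Gaussian maximal inequality shows that all their coordinate differences are uniformly $o_p(1)$.

Since $B/\log(2k)\to\infty$, chi-squared concentration and a union bound give
$$\max_j\Big|B^{-1}\sum_b(V_{b,j}^\circ/v_j)^2-1\Big|\xrightarrow{p}0.$$
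The first part of (12) follows from the triangle inequality and $h\to0$.

**The critical value.** Uniformly in $a$, we now have $S_a=(1+o_p(1))T_a+o_p(1)$. Here the $T_a=\max_j|H_{a,j}^\circ|/v_j$ are i.i.d., with $\mathbb P(T_a\le z)=1-\alpha$.

We use the S-inequality [15], which states the following. Let $Z_0$ be standard normal, and suppose a closed symmetric convex set has measure $\mathbb P(|Z_0|\le z_0)$ under a centered Gaussian law. Then its dilation by $t$ has measure at least $\mathbb P(|Z_0|\le tz_0)$ if $t\ge1$, and at most this value if $0\le t\le1$.

Take $z_0$ with $\mathbb P(|Z_0|\le z_0)=1-\alpha$, so that $z\ge z_0>0$. For fixed $t>1$, the probability $\mathbb P(T_a\le tz)$ exceeds $1-\alpha$ by a margin depending only on $t$ and $\alpha$. For fixed $t<1$, it falls short by such a margin. As $B\to\infty$ and $R/B\to1-\alpha$, Chebyshev's inequality gives $\hat s/z\to1$ in probability. This proves (i).

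In (ii), the same coupling gives $H_0=H_0^\circ+o_p(1)$, and the law of large numbers gives $W-\varepsilon^2\Omega\to0$ in probability. The scores are uniformly $(1+o_p(1))T'_a+o_p(1)$ with i.i.d. $T'_a\sim\chi_k^2$. All three assertions follow. □

### A.7 Proof of Theorem 5

The idea is to hide a small shift of $F$. A narrow bump restores the original quantile, but the protocol responds to second order almost as if the bump were absent.

Let $\mathrm{err}_n$ be the supremum in the theorem. Suppose that $\mathrm{err}_n=o(N^{-\beta})$ along a subsequence, and restrict to it. Notation introduced here is local to this proof. The constants $C$ do not depend on the integer $r$, which is fixed in Step 5.

**Step 1: the distributions.** Fix a smooth $\vartheta$ supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Put $g(x)=\vartheta\{(x-\tau_1)/w\}$, with $w>0$ so small that the support lies in $(0,1)$ and contains no other level.

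Let $F_0$ be the uniform distribution function on $[0,1]$, and let $F_y=F_0-yg$. For $|y|\le2/\sqrt N$ and large $n$, we have $F_y\in\mathcal F$, with quantile vector $\theta_y=(\tau_1+y,\tau_2,\dots,\tau_k)$.

Define the multiscale bump
$$\varphi(x)=\frac1r\sum_{l=0}^{r-1}\vartheta(2^lx).$$
Then $\varphi(0)=1$ and $\|\varphi'\|_{L^1}\le\|\vartheta'\|_{L^1}$. The Fourier transform of $\vartheta'$ is bounded by $C\min(|\omega|,1/|\omega|)$, so
$$
\sup_\omega|\widehat{\varphi'}(\omega)|\le\frac1r\sup_\omega\sum_l|\widehat{\vartheta'}(2^{-l}\omega)|\le\frac Cr. \tag{13}
$$

Set $s=r^{-2}N^{-1/2}$, and let $g_y(x)=\varphi\{(x-\tau_1-y)/s\}$ for $|y|\le s$. Put $v_n=c_rs^{1+\beta}$, where $1/c_r$ is the $\beta$-Hölder constant of $\varphi'$. Then $v_ng_y'$ has Hölder constant one and tends uniformly to zero. Also, for large $n$, the function $g-g_y$ vanishes at every coordinate of $\theta_y$. Hence, for large $n$,
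$$
F_y\pm v_n(g-g_y)\in\mathcal F,\ \text{ and both have quantile vector }\theta_y. \tag{14}
$$

**Step 2: the likelihood expansion.** Let $\mathbb E_y$ denote expectation under $F_y$. For $\psi\in\{g,g_y,g-g_y\}$, put
$$
\ell_i(\psi)=\frac{\int p_i(\pi\mid x)\psi'(x)\,dx}{\int p_i(\pi\mid x)\,dF_y(x)}.
$$
Since $\int\psi'=0$, we may replace $p_i$ by $p_i-1$ in the numerator. Thus $|\ell_i(\psi)|\le b:=C\varepsilon$.

By (7), the likelihood ratio of the transcript under $F_y+v\psi$ against $F_y$ is
$$\prod_i\{1+v\ell_i(\psi)\}=\sum_{j\ge0}v^j\sigma_j(\psi),$$
where $\sigma_j(\psi)$ is the $j$th elementary symmetric polynomial of the $\ell_i(\psi)$. The density (7) integrates to one for all inputs, and $\int\psi'=0$. Fubini's theorem therefore gives
$$
\mathbb E_y\prod_{i\in I}\ell_i(\psi)=0\quad\text{for every nonempty }I\subseteq\{1,\dots,n\}. \tag{15}
$$

We now use a standard rounding argument. Given $\pi$, draw independent signs with means $\ell_i(\psi)/b$. By (15), they are unconditionally independent and uniform. Moreover, $\sigma_j(\psi)/b^j$ is the conditional expectation of their $j$th elementary symmetric polynomial. Jensen's inequality gives
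$$
\mathbb E_y\sigma_j(\psi)^2\le b^{2j}\binom nj\le\frac{(CN)^j}{j!}. \tag{16}
$$

Let $T_y=\mathbf 1\{\theta_y\in\mathcal C_n\}$. For $v^2N\le1$, summing the terms with $j\ge4$ by (16) yields
$$
\mathcal D_y(\psi,v):=\mathbb E_{F_y+v\psi}T_y+\mathbb E_{F_y-v\psi}T_y-2\,\mathbb E_yT_y=2v^2\,\mathbb E_y[T_y\sigma_2(\psi)]+O(v^4N^2), \tag{17}
$$
whenever $F_y\pm v\psi$ are distribution functions.

**Step 3: power forces curvature.** Take $\psi=g$ and $v=t/\sqrt N$, with $0<t\le\min(t_*,1)$. Under $F_y\pm vg=F_{y\mp v}$, the point $\theta_y$ equals $Q\pm(v,0,\dots,0)$. By (8) and $\mathrm{err}_n\to0$, we have $\mathcal D_y(g,v)\le-2c_0t^2+o(1)$, uniformly in $|y|\le s$. Fixing $t$ small enough in (17) gives, for large $n$,
$$
\mathbb E_y[T_y\sigma_2(g)]\le-c_0N/2\qquad\text{for all }|y|\le s. \tag{18}
$$

**Step 4: a location with little information.** Define
$$I_y(\pi)=\sum_i\Big(\int p_i(\pi\mid x)g_y'(x)\,dx\Big)^2.$$
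Then $I_y\le CN$. The $i$th integral equals $\int\tilde p_i(x)\varphi'(x-y/s)\,dx$, where
$$\tilde p_i(x)=\{p_i(\pi\mid\tau_1+sx)-1\}\mathbf 1\{|x|\le2\},\qquad\|\tilde p_i\|_{L^2}\le C\varepsilon.$$
Plancherel's theorem and (13) give, for every transcript,
$$
\frac1{2s}\int_{-s}^sI_y(\pi)\,dy\le CN/r^2.
$$
Hence some deterministic $y\in[-s,s]$ satisfies $\mathbb E_0I_y\le CN/r^2$.

By (16), applied at $F_0$ with $\psi=g$, the transcript laws under $F_y$ and $F_0$ are within $Cs\sqrt N=C/r^2$ in total variation. Since $I_y\le CN$, we obtain
$$
\mathbb E_y\sum_i\ell_i(g_y)^2\le e^{2\varepsilon}\,\mathbb E_yI_y\le CN/r^2. \tag{19}
$$

**Step 5: conclusion.** For this $y$, write $a_i=\ell_i(g)$ and $b_i=\ell_i(g_y)$. Then
$$
2\sigma_2(g-g_y)-2\sigma_2(g)=\Big(\sum_ib_i\Big)\Big(\sum_ib_i-2\sum_ia_i\Big)-\sum_ib_i(b_i-2a_i).
$$
By (15) and (19),
$$\mathbb E_y\Big(\sum_i a_i\Big)^2=\mathbb E_y\sum_i a_i^2\le CN,\qquad\mathbb E_y\Big(\sum_i b_i\Big)^2=\mathbb E_y\sum_i b_i^2\le CN/r^2.$$
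Cauchy–Schwarz gives $\mathbb E_y|\sigma_2(g-g_y)-\sigma_2(g)|\le CN/r$.

Fix $r$ so that $C/r\le c_0/4$. By (18), $\mathbb E_y[T_y\sigma_2(g-g_y)]\le-c_0N/4$. Since $v_n^2N=c_r^2r^{-4-4\beta}N^{-\beta}\to0$, equation (17) gives, for large $n$,
$$
\mathcal D_y(g-g_y,v_n)\le-\tfrac14c_0c_r^2r^{-4-4\beta}N^{-\beta}.
$$
By (14), all three expectations in this second difference are coverage probabilities under members of $\mathcal F$. Its absolute value is therefore at most $4\,\mathrm{err}_n=o(N^{-\beta})$, a contradiction. □

### A.8 Proof of Corollary 1

By Proposition 1, $\lambda\le C\log^2(kN)$. The coverage bounds follow from Theorem 3, since in (ii) we have $\lambda\ge k$ eventually. The width bound follows from Theorem 4(i), together with $\sqrt{\Omega_{jj}}\le AK/\varepsilon$ and $z\le\sqrt{2\log(2k/\alpha)}$.

For local power, apply Theorem 4(ii) along an arbitrary sequence $F_n\in\mathcal F$. The probability in (8) differs by $o(1)$ from $\mathbb P\{\chi_k^2(\Lambda_n)\le\chi^2_{k,1-\alpha}\}$. The noncentrality is $\Lambda_n=t^2\{(\varepsilon^2\Omega)^{-1}\}_{11}$, which is at least a fixed positive multiple of $t^2$. This probability decreases in the noncentrality. At zero it equals $1-\alpha$ and has a strictly negative derivative. This gives (8). □
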